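# Counting the models of the Keynes–Gärdenfors criteria, with application to ordinal independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Fariñas del Cerro, Herzig and Prade (1994) consider eight criteria relating independence to conjunction and disjunction, and show that weak possibilistic independence meets four of them. We measure the strength of such criteria by counting their models on a space of n worlds. These four leave 2^Θ(n³) relations, whereas there are only 2^Θ(n log n) possibility orderings. The lower bound holds even for relations that satisfy the five axioms of that paper and lie between the strong and the weak independence of one suitably chosen distribution. For each of the 16 sets of criteria containing the four, we find the order of the logarithm of the count: it is n³, n log n, n or log n. Among all 256 sets, exactly 79 make this logarithm polynomially bounded. It is then O(n⁴), and this exponent is attained.

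## 0 INTRODUCTION

An independence relation can be defined from a measure of uncertainty, or it can be constrained by postulates. Keynes (1921) asked that whatever depends on each of two pieces of evidence should depend on their conjunction. Gärdenfors (1978) asked the same of independence. Probabilistic independence fails both requests. Dubois, Fariñas del Cerro, Herzig and Prade (1994), hereafter DFHP, extend the two requests to a list of eight. They find that possibility theory meets several of them, and they trace this to its ordinal nature.

Two improvements suggest themselves. One would like a converse, saying that a relation with these regularities comes from a few orderings of the worlds. One would also like to know what remains when further criteria are imposed.

We show that the converse fails, and by how much. A relation meeting the four criteria that DFHP establish for weak independence can always be described with O(n³) bits, and this order is necessary. An ordering carries only Θ(n log n) bits. We then treat every way of adding criteria to these four, and we determine which of the 256 sets of criteria allow descriptions of polynomial length. Lastly we apply the lower bound to the axioms of DFHP.

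In what follows Ω is a set of n ≥ 2 worlds, and events are its subsets. An event is *small* if it has at most two worlds. There are at most n² small events, counting ∅. Logarithms are binary and all implied constants are absolute.

## 1 THE KEYNES–GÄRDENFORS CRITERIA

### 1.1 The Eight Criteria

Take any binary relation between events, read "C is independent of A", and call its complement dependence. Four criteria concern the evidence:

- **(DCI)** If C is independent of A and of B, it is independent of A∨B.
- **(DCD)** If C depends on A and on B, it depends on A∨B.
- **(CCI)** If C is independent of A and of B, it is independent of A∧B.
- **(CCD)** If C depends on A and on B, it depends on A∧B.

The criteria (DCI-r), (DCD-r), (CCI-r) and (CCD-r) are the same requirements on the argument C, with A fixed. As in DFHP, they apply to all events, with no consistency proviso. We call (DCI), (DCD), (CCI-r) and (CCD-r) the *basic criteria*.

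**(Def b)** For a set Σ of criteria, b(Σ) is the logarithm of the number of relations on the events of Ω that satisfy Σ.

We represent a relation by the 0–1 matrix

R(A,D) = 1 iff ¬D is independent of A.

The functions R(·,D) are its *columns* and the functions R(A,·) its *rows*. A 0–1 function on events is (1∪) if the events of value 1 are closed under union. The properties (0∪), (1∩) and (0∩) are defined likewise. The criteria then read as follows.

| | (1∪) | (0∪) | (1∩) | (0∩) |
|---|---|---|---|---|
| every column | DCI | DCD | CCI | CCD |
| every row | CCI-r | CCD-r | DCI-r | DCD-r |

Three *symmetries* permute the criteria and preserve b: transposing R, exchanging 0 and 1, and complementing one argument.

### 1.2 The Possibilistic Relations

Let π: Ω → [0,1] have maximum 1. Let Π(A) be its maximum on A, with Π(∅) = 0. By the characterizations in DFHP, ¬D is

- *strongly independent* of A iff Π(A) > Π(D) = Π(A∩D);
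- *weakly independent* of A iff Π(D) < 1 and Π(A∖D) > Π(A∩D).

Weak independence satisfies five criteria, namely the basic ones and (DCI-r). Indeed the inequality Π(A∖D) > Π(A∩D) and its negation are both preserved by unions in A. Moreover a nonzero row just says that D avoids the most possible worlds of Ω and of A.

The other three criteria fail. Let 1 = π(t) > π(u) = π(v) > π(w) > 0. The events {u,w} and {v,w} violate (CCI) in column {w}, and (CCD) in column {u,v}. The events {u} and {v} violate (DCD-r) in row {u,v}.

**Remark.** DFHP also state (DCD) for strong independence (their Section 4, Fact 3), but it does not hold. Take Ω = {t,u} with π(t) = 1 and π(u) = 1/2. Then {t} is strongly independent of Ω, but neither of {t} nor of {u}. We make no use of that statement.

### 1.3 Earlier Work

Carnap (1950) showed that the probabilistic definition by which Keynes secured (CCD) is trivial. Dubois et al. (1997) axiomatize qualitative independence relations and link them to belief change. Our question is what the eight criteria achieve by themselves.

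In nonmonotonic logic, (DCI), (CCI-r) and (DCD) correspond to Or, And and Disjunctive Rationality (Lehmann and Magidor 1992). Freund (1993) represents the disjunctive relations, but he assumes all the preferential postulates as well.

The closest mathematical work concerns a single argument. Eiter, Ibaraki and Makino (1998, 2002) study the Boolean functions whose true and false sets are both closed under intersection, and relate them to the decision lists of Rivest (1987). Up to complementation, this describes one column of our matrices. We know of no earlier bounds for the case where rows and columns are constrained together.

## 2 DECISION LISTS

This section gathers known or elementary material in the form we need.

### 2.1 One Argument

Order the worlds linearly, append an extra item ∗, and colour every item 0 or 1. The function sending A to the colour of the first item of A∪{∗} is called a *list*.

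**Proposition 2.1** (cf. Eiter, Ibaraki and Makino 1998). A function f is (1∪) and (0∪) iff it is a list.

*Proof.* Lists clearly have both properties. Conversely, every nonempty X contains a world x such that f(A) = f(X) whenever x ∈ A ⊆ X. Otherwise X would be a union of events of the opposite value. Start from X = Ω, put x first with colour f(X), and continue with X∖{x}. Give ∗ the colour f(∅). Q.E.D.

The *profile* of a 0–1 function f on small events is the vector formed by f(∅), the values f({x}), and the degrees |{y ≠ x : f({x,y}) = 1}|. It has h = 2n+1 coordinates. Changing one value of f moves the profile by at most 2 in ℓ¹ norm.

**Facts.**

1. A list is determined by its values on small events.
2. Two lists with the same profile are equal.
3. A (1∩) list has a *pivot*: a world p such that f(A) = 0 and f(A∪B) = 1 imply p ∈ B∖A. A (0∩) list has a pivot in the dual sense, with 0 and 1 exchanged.
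4. There are 2^O(n) lists that are (1∩).
5. A list that is (1∩) and (0∩) depends on at most two worlds.

For Fact 1, a nonempty A has value 1 iff some x ∈ A has f({x,y}) = 1 for all y ∈ A.

Fact 2 is the usual argument for threshold graphs. The first world of one list has degree 0 or n−1, so the other list agrees with it on all pairs containing that world. Delete the world and use induction.

For Fact 3, suppose that two worlds p, p′ of colour 1 precede the last item z of colour 0. Put Z = {z}∖{∗}. Then Z∪{p} and Z∪{p′} have value 1 and their intersection has value 0, which is excluded. So at most one world of colour 1 precedes an item of colour 0, and it is a pivot. If there is none, any world is a pivot.

Fact 4 follows because f({x,y}) = min(f({x}), f({y})) unless x or y is the pivot. Fact 5 follows because adding a world can change the value only if that world is one of the two pivots.

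Thus R satisfies the basic criteria iff its rows and columns are lists. It is then determined by its entries at pairs of small events.

### 2.2 Counting Tools

The number of vectors in ℤᵐ of ℓ¹ norm at most s is at most

(1) 2ᵐ · C(m+s, m) ≤ (2e(1+s/m))ᵐ.

A class of 0–1 functions *shatters* a set of arguments if it realizes every assignment to them. Sauer's lemma (1972) says that a class on M arguments which shatters no more than d of them, with 1 ≤ d ≤ M, has at most (eM/d)ᵈ members.

Give the i-th item of a list the weight ±2⁻ⁱ according to its colour. The value of A is then the sign of the total weight of A∪{∗}. Signs of linear forms on ℝⁿ⁺¹ shatter at most n+1 points. Hence, for m ≥ n+1,

(2) lists realize at most (em/(n+1))ⁿ⁺¹ patterns on any m events.

## 3 THE BASIC CRITERIA

**Theorem** (cubic bound). If Σ consists of the basic criteria, then b(Σ) = Θ(n³). The same holds if (CCI), (DCI-r) or both are added.

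The theorem follows from Propositions 3.1 and 3.3.

### 3.1 The Construction

Take 2m distinct worlds x₁,…,xₘ, a₁,…,aₘ and 2m distinct worlds y₁,…,yₘ, d₁,…,dₘ. The two families may overlap. Let G ⊆ {1,…,m}³.

**(Def Q_G)** Q_G(A,D) = 1 iff there is an i such that

- i is the least index with xᵢ ∈ A, and also the least index with yᵢ ∈ D;
- no (i,j,k) ∈ G has aⱼ ∈ A and dₖ ∈ D.

**Proposition 3.1.** The matrices Q_G are distinct and satisfy the basic criteria, (CCI) and (DCI-r). Hence these six criteria have b ≥ ⌊n/2⌋³.

*Proof.* Each nonzero row or column says that its argument contains one given world and misses one given set. Such a function is (1∪), (0∪) and (1∩). Also Q_G({xᵢ,aⱼ},{yᵢ,dₖ}) = 0 iff (i,j,k) ∈ G. Q.E.D.

### 3.2 The Upper Bound

Writing down one list for each small row costs O(n³ log n) bits. To remove the logarithm, we reveal the rows in batches of increasing size. The columns are used to predict each batch, and the row profiles to correct the prediction. This use of several scales is in the spirit of chaining (Dudley 1978).

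**Proposition 3.2.** Let f be a list and 0 < θ ≤ 1. Sample each small event independently with probability θ. With probability at least 1 − n²·exp(−90h), every list that agrees with f on the sample differs from f on fewer than 100h/θ² small events.

*Proof.* Consider a distance r = uh with u ≥ 100/θ². By Fact 2 and (1), the number of lists at distance r from f is at most (2e(1+2u))ʰ. Since u ≥ 100, this is at most exp(h√u). Each of these lists agrees with f on the sample with probability at most exp(−θr) ≤ exp(−10h√u). The product is at most exp(−90h), and r takes at most n² values. Q.E.D.

**Proposition 3.3.** The basic criteria have b = O(n³).

*Proof.* We encode the entries of R at pairs of small events. Let J be least with 8n²(3/4)^J < 1, so that J = O(log n). Let E₀ be the set of all small events. For 1 ≤ j ≤ J, let Eⱼ be a sample with θ = 2⁻ʲ.

By Markov's inequality, the probability that some Eⱼ has more than 8n²(3/4)ʲ members is at most Σ_{j≥1} (2/3)ʲ/8 = 1/4. The probability that the conclusion of Proposition 3.2 fails for some Eⱼ and some small column of R is at most Jn⁴·exp(−90h) < 1/2. Fix samples for which neither happens, and write them down with O(n² log n) bits. Note that E_J is empty.

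Now let j run from J−1 down to 0. Suppose the rows in Eⱼ₊₁ are known to the decoder. For each small column, the decoder takes the first list, in a fixed enumeration, that agrees with the known entries. This gives a matrix R′ with at most

sⱼ = 100·h·n²·4ʲ⁺¹

wrong entries.

We write down, for all rows in Eⱼ, the differences between their profiles in R and in R′. By Fact 2 this determines these rows of R. After padding with zeros, the differences form an integer vector of norm at most 2sⱼ and of dimension

mⱼ = h⌊8n²(3/4)ʲ⌋ = Θ(hn²(3/4)ʲ).

By (1), the number of bits needed is

O(mⱼ log(2e(1+2sⱼ/mⱼ))) = O(hn²(j+1)(3/4)ʲ).

The sum over j is O(hn²) = O(n³). At the end all rows in E₀ are known. Q.E.D.

## 4 STRONGER SETS OF CRITERIA

The construction of Section 3 tolerates an extra criterion on each side, provided that both concern independence or, by symmetry, both concern dependence. We now show that the remaining additions reduce the count sharply.

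### 4.1 Opposite Criteria on the Two Sides

**Proposition 4.1.** The basic criteria with (CCI) and (DCD-r) have b = Θ(n log n).

*Proof.* For the lower bound, let π be positive and injective, and put R(A,D) = 1 iff Π(D) > Π(A). A nonzero column says that A misses a given set, and a row says that D meets a given set. So the criteria hold, and we obtain n! matrices.

For the upper bound, choose a pivot p_D for each column and a dual pivot q_A for each row.

*Step 1: reduction to O(n) rows and columns.* Say that a world p *overrides* a world a if some small D has R({a},D) = 0 and R({a,p},D) = 1. We claim that at most eight worlds override a given a. The argument is that of the set-pair inequality of Tuza (1987).

For each p overriding a, choose a witness D_p, and let q(p) be the pivot of row {a,p}. Take p ≠ p′. The column D_p∪D_p′ has value 0 at {a}. Being (1∩), it has value 0 at {a,p} or at {a,p′}. Therefore

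q(p) ∈ D_p′∖D_p or q(p′) ∈ D_p∖D_p′.

Let Z be a uniformly random event. To each p attach the condition that Z contains D_p and misses {q(p)}∖D_p. These conditions are mutually exclusive, and each has probability at least 1/8. This proves the claim.

Let 𝒜 consist of ∅, the singletons, and the pairs in which one world overrides the other. Then |𝒜| ≤ 9n+1. On small columns, the row of any other pair is the minimum of its two singleton rows.

Dually, there is a family 𝒟 of at most 9n+1 small events, containing ∅ and the singletons. On small rows, the column of any pair outside 𝒟 is the maximum of its two singleton columns. So R is determined by 𝒜, 𝒟 and its restriction to 𝒜×𝒟.

There are 2^O(n log n) choices of 𝒜, 𝒟 and the pivots of their members. Fix one. By Sauer's lemma, it suffices to show that the matrices compatible with this choice shatter only O(n) cells of 𝒜×𝒟.

*Step 2: crossings involve pivots.* A *crossing* is a configuration

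R(A,D) = R(A′,D′) = 1, R(A′,D) = R(A,D′) = 0.

Suppose R(A∪A′, D∪D′) = 1. Then R(A∪A′,D) = 1 or R(A∪A′,D′) = 1, so p_D ∈ A∖A′ or p_D′ ∈ A′∖A.

Suppose R(A∪A′, D∪D′) = 0. Then R(A,D∪D′) = 0 or R(A′,D∪D′) = 0, so q_A ∈ D′∖D or q_A′ ∈ D∖D′.

*Step 3: shattered sets are small.* Suppose that m cells are shattered. Draw independent uniformly random events Z and W. Call a shattered cell (A,D) *good* if

p_D ∈ Z, A∩Z ⊆ {p_D}, q_A ∈ W, D∩W ⊆ {q_A}.

Each cell is good with probability at least 1/64. Fix Z and W giving at least m/64 good cells, and label each good cell by (A∩Z, D∩W). Each row and each column occurs with at most two labels.

Consider the submatrix spanned by the good cells with one label. Its rows all have the same intersection with Z, and its column pivots lie in Z. Its columns all have the same intersection with W, and its row pivots lie in W. By Step 2 it has no crossing, whichever compatible matrix we take. Hence the supports of its rows are nested.

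View the good cells with this label as edges between rows and columns. They contain no cycle. Otherwise we could assign 1 and 0 alternately along the cycle, and the support of each row would strictly contain that of the next, all the way round.

So these cells are fewer than the rows and columns they span. Summing over the labels gives m/64 ≤ 2(|𝒜|+|𝒟|) = O(n). Q.E.D.

### 4.2 All Four Criteria on One Side

By Fact 5, every column now depends on at most two worlds. These worlds may vary with the column.

**Proposition 4.2.** The basic criteria with (CCI) and (CCD) have b = Θ(n log n).

*Proof.* For the lower bound, order Ω linearly and put R(A,D) = 1 iff D is nonempty and its first world lies in A. This gives n! matrices satisfying the criteria.

For the upper bound, define a *test* to be a triple (D,H,c). Here D is small, c ∈ {0,1}, and H is the set of events obtained by prescribing whether each of two given worlds is present. An event A *witnesses* the test if A ∈ H and R(A,D) = c. The matrix *passes* the test if there is a witness.

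There are O(n⁴) tests. Their outcomes determine R, because each small column is constant on four sets H that partition the events. A passed test is witnessed by at least 1/16 of all events, since being a witness depends on at most four worlds.

Suppose that m ≥ n+1 tests are shattered. Let L be any set of at least m/2 of them, and take a matrix passing exactly those in L. By averaging, there is an event A such that the set U of shattered tests it witnesses has at least m/32 members. Of course U ⊆ L.

The set U is determined by A and by the values of the list R(A,·) on at most m events. Each such U lies in at most 2^(31m/32) sets L, and there are at least 2ᵐ⁻¹ sets L. By (2),

2ᵐ⁻¹ ≤ 2ⁿ · (em/(n+1))ⁿ⁺¹ · 2^(31m/32).

Hence m = O(n), and Sauer's lemma gives the bound. Q.E.D.

**Proposition 4.3.** Under the basic criteria with (CCI), (CCD) and (DCI-r), all the columns together depend on O(1) worlds. These seven criteria have b = Θ(n). All eight criteria have b = Θ(log n).

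*Proof.* If some column depends on a world, then so does some small column, by Fact 1. Take distinct worlds x₁, x₂, … and small events Dᵢ such that fᵢ = R(·,Dᵢ) depends on xᵢ. Let Vᵢ be the set of at most two worlds on which fᵢ depends.

The disjoint unions Vᵢ ⊔ Dᵢ have at most four elements, and each occurs for at most two indices. The sunflower lemma (Erdős and Rado 1960) says that any sufficiently large family of such sets has 800 members whose pairwise intersections all coincide. Suppose there are enough xᵢ for this, and let V ⊔ K be the common intersection.

Discard the at most two indices with xᵢ ∈ V. There are at most four ways of fixing A∩V. Under one of them, at least 200 of the remaining fᵢ still depend on xᵢ. Keep 200 of these, and draw A uniformly subject to this choice. The functions kept are nonconstant and depend on disjoint sets of worlds.

For three distinct indices we have

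(3) R(A, Dᵢ∪Dⱼ∪Dₖ) = min(fᵢ(A), fⱼ(A), fₖ(A)),

unless the pivot of row A lies in Dᵢ∖K, Dⱼ∖K or Dₖ∖K. The 200 sets Dᵢ∖K are disjoint. Averaging over triples, we find one for which (3) fails with probability at most 3/200.

The right side of (3) depends on xᵢ, xⱼ and xₖ, and on at most six worlds in all. The left side depends on at most two worlds, so it ignores one of these three. With probability at least 1/32, switching that world changes the right side, and then (3) fails before or after the switch. So (3) fails with probability at least 1/64 > 3/200, a contradiction.

Hence R is specified by O(1) worlds and O(1) rows. Each row costs O(n) bits by Fact 4. The 2ⁿ matrices "D misses S" give the matching lower bound.

Under all eight criteria, the argument applies to the transpose as well. Then R depends on O(1) worlds in each argument, which leaves n^O(1) matrices. The n matrices "p ∈ A" give the lower bound. Q.E.D.

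## 5 ARBITRARY SETS OF CRITERIA

We now drop the assumption that Σ contains the basic criteria. Call a side (rows or columns) *loose* if the conditions that Σ puts on it are contained in {(1∪), (0∩)} or in {(1∩), (0∪)}.

**Theorem** (dichotomy). Suppose that a side is loose, or that Σ is exactly the four criteria for independence, or exactly the four for dependence. Then b(Σ) ≥ C(n, ⌊n/2⌋). For each of the other 79 sets, b(Σ) = O(n⁴). This order is attained by {DCI, CCI, CCI-r, CCD-r, DCI-r}.

*Proof.* Suppose the columns are loose. Take R(A,D) = g(A), where g ranges over the increasing functions or over the decreasing ones, as appropriate. The rows are constant, and g can be chosen freely on the events of size ⌊n/2⌋. Loose rows are symmetric.

The four criteria for independence hold for all (2ⁿ)! permutation matrices. The four for dependence hold for their complements.

Seven of the sixteen choices on a side are loose. So 9² − 2 = 79 sets remain.

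We use a standard property of a *lattice* L, meaning a family of events closed under ∪ and ∩ (cf. Birkhoff 1937). Regard ⊤ as belonging to every event and ⊥ to none. For u ∈ Ω∪{⊤} and v ∈ Ω∪{⊥}, let

H(u,v) = {D : u ∈ D, v ∉ D}.

Every D ∉ L lies in some H(u,v) disjoint from L. Otherwise, choose B(u,v) ∈ L∩H(u,v) whenever D ∈ H(u,v); then D = ⋃ᵤ⋂ᵥ B(u,v) would belong to L. In particular a lattice is described by (n+1)² bits.

On a side that is not loose, there are two conditions with the same operation or with the same value. Up to symmetry, each function on that side is a list or the indicator of a lattice, and so costs O(n²) bits.

If one side has two conditions with the same operation, we may assume that the columns are lists. Then R is determined by its at most n² small rows, and b = O(n⁴).

In the only case left, up to symmetry, the 1-set of each row and the 0-set of each column are lattices. Put

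L(u,v) = {A : R(A,D) = 0 for all D ∈ H(u,v)}.

This is an intersection of lattices, hence a lattice. By the property above, applied to row A, we have R(A,D) = 0 iff D ∈ H(u,v) and A ∈ L(u,v) for some u, v. So (n+1)⁴ bits suffice.

For the last assertion, add worlds c₁,…,cₘ to the first family of Section 3.1, with m = ⌊n/3⌋, and let G ⊆ {1,…,m}⁴. Replace the second clause of (Def Q_G) by: no (i,j,k,l) ∈ G has aⱼ ∈ A, cₗ ∉ A and dₖ ∈ D.

The rows keep their form. The 1-set of a nonzero column is defined by required worlds, forbidden worlds and implications between two worlds, so it is a lattice. The entry at A = {xᵢ,aⱼ}∪{cᵣ : r ≠ l} and D = {yᵢ,dₖ} is 0 iff (i,j,k,l) ∈ G. Hence b ≥ m⁴. Q.E.D.

## 6 COMPARATIVE DISCUSSION

The results of Sections 3 and 4 cover every extension of the basic criteria.

**Theorem** (extensions of the basic criteria). When the indicated criteria are added to the basic ones, b has the following exact order.

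| | nothing | DCI-r | DCD-r | both |
|---|---|---|---|---|
| **nothing** | n³ | n³ | n³ | n log n |
| **CCI** | n³ | n³ | n log n | n |
| **CCD** | n³ | n log n | n³ | n |
| **both** | n log n | n | n | log n |

*Proof.* Transposing R transposes the table. Exchanging 0 and 1 exchanges (CCI) with (CCD), and (DCI-r) with (DCD-r). The seven cubic entries therefore follow from Section 3, and the other nine from Propositions 4.1–4.3. Q.E.D.

By complementing arguments, the table extends to the 49 sets that contain, on each side, two criteria with the same connective. In particular the four disjunctive criteria, which DFHP establish for Zadeh's unrelatedness, have b = Θ(n³).

The second column starts from the five criteria valid for weak independence, and it separates the proposals of Keynes and Gärdenfors. Adding Gärdenfors' (CCI) leaves the order at n³, whereas adding Keynes' (CCD) brings it down to n log n. With both, the relation ignores all but a bounded number of worlds of the evidence. This is a triviality result in the manner of Carnap's, obtained without any measure of uncertainty.

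## 7 APPLICATION TO THE AXIOMS OF ORDINAL INDEPENDENCE

In our notation, the five axioms of DFHP are:

1. R(Ω,∅) = 1.
2. R(A,Ω) = 0.
3. If R(A∪B,B) = R(B∪C,C) = 0, then R(A∪C,C) = 0.
4. R(A,A) = 0.
5. (CCI-r).

DFHP observe that strong and weak independence both satisfy them, and that the ordering is recovered through

(4) Π(A) > Π(B) iff R(A∪B,B) = 1.

They also note that weak independence needs further axioms. It is natural to add all the criteria valid for it, and even to require that the relation lie between the strong and the weak one. The next result measures what these requirements still leave open.

**Theorem** (relations between strong and weak independence). Let n ≥ 5 and m = ⌊(n−1)/4⌋. There is a three-valued distribution π for which at least 2^(m³) relations

- contain the strong independence of π and are contained in its weak independence;
- satisfy axioms 1–5 and (4);
- satisfy the five criteria valid for weak independence.

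For every distribution there are at most 2^O(n³) such relations.

*Proof.* The upper bound is Proposition 3.3.

Partition Ω into {t}, Y and X, with |X|, |Y| ≥ 2m. Let π be 1, 2/3 and 1/3 on these parts respectively. Build Q_G as in Section 3.1, with the xᵢ and aⱼ in X and the yᵢ and dₖ in Y. Put R_G(A,D) = 1 iff t ∉ D and one of the following holds:

- (i) t ∈ A;
- (ii) A meets Y and D misses Y;
- (iii) ∅ ≠ A ⊆ X∖D, and either D misses Y or Q_G(A,D) = 1.

R_G agrees with Q_G at ({xᵢ,aⱼ},{yᵢ,dₖ}). So the 2^(m³) matrices R_G are distinct.

*Columns.* If t ∈ D, the column is zero. If D ⊆ X, it is the list with {t}∪Y coloured 1, then D coloured 0, then X∖D coloured 1. Otherwise it is the list with t coloured 1, then Y∪D coloured 0, then X∖D ordered and coloured as in Q_G(·,D). In both lists ∗ has colour 0.

*Rows.* The row of ∅ is zero. If t ∈ A, the row says that D misses {t}. If t ∉ A and A meets Y, it says that D misses {t}∪Y. If ∅ ≠ A ⊆ X and A contains no xᵢ, it says that D misses {t}∪A∪Y.

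In the remaining case, Q_G(A,·) says that D contains some fixed yᵢ and misses some fixed T ⊆ Y. The row of R_G then says:

D misses {t}∪A∪T, and either yᵢ ∈ D or D misses Y.

This is the list with {t}∪A∪T coloured 0, then yᵢ coloured 1, then the rest of Y coloured 0, and all other items coloured 1. Each of these row conditions is preserved by intersection. So the five criteria hold.

*Inclusions.* Strong independence implies Π(A) > Π(D). This gives t ∉ D, and it gives (i), (ii) or (iii) according as Π(A) is 1, 2/3 or 1/3. In the last case D = ∅.

Conversely, if R_G(A,D) = 1, then A is nonempty, and D contains neither t nor a most possible world of A. This is weak independence.

*Axioms.* When D ⊆ A, strong and weak independence both reduce to Π(A) > Π(D), and hence so does R_G. This gives (4) and axioms 1, 3 and 4. Axiom 2 holds because t ∈ Ω, and axiom 5 has been checked. Q.E.D.

**Corollary.** Suppose a fixed rule produces every relation of the theorem from k possibility orderings of Ω. Then k ≥ cn²/log n for an absolute constant c > 0. With orderings of Ω×Ω, k ≥ cn/log n. Moreover, identifying such a relation takes at least m³ yes-or-no questions in the worst case, even when π is known.

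*Proof.* A set of s elements carries at most (s+1)ˢ possibility orderings, and there are 2^(m³) relations to tell apart. Q.E.D.

## 8 CONCLUSION

For a fixed event C, the two disjunctive criteria do force an ordering of the worlds. This does not carry over to the whole relation. The basic criteria reduce its 4ⁿ entries to Θ(n³) bits, and for a suitable distribution that much freedom remains between strong and weak independence. No other criterion on the list can be added without excluding weak independence itself. A characterization of that notion must therefore rest on postulates of another kind.

We have found the exact order of b for the 49 sets of Section 6, and shown that n⁴ is the largest polynomial order. For the other 30 polynomial sets we have not given a full table. Ternary independence relations are also left open.
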